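# Block MDPs with Arbitrary Hidden Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Block MDPs are a standard model of reinforcement learning with many observations and few latent states. With $S$ observations and $A$ actions, such a model has about $S+A$ parameters. In the one-step case, about $S+A$ episodes are known to suffice for learning. For longer horizons, however, known guarantees that make no further assumption on the blocks need about $SA$ episodes, as if there were no structure. We determine the correct dependence on $S$ and $A$. Up to logarithms and polynomial factors in the number of latent states, the horizon and the inverse accuracy, the minimax sample complexity is
$$\sqrt{SA(S+A)},$$
the geometric mean of the two rates. The lower bound holds with three latent states per layer and logarithmic horizon. The upper bound is attained in polynomial time, without separation, reachability or incoherence assumptions. We also show that the additive rate already fails with two steps and two latent states.

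## 1 Introduction

Episodic reinforcement learning is a sequential decision problem in which a learner repeatedly moves through an unknown Markov decision process (MDP) in search of a near-optimal policy. With $S$ observations per step and $A$ actions, this takes a number of episodes proportional to $SA$ [1], which is prohibitive when both sets are large.

A common remedy is to assume that the observations fall into a few *blocks*, or latent states, which govern rewards and transitions. This is the Block MDP [2, 3]. For example, a support system may distinguish many customer messages and choose among many replies, while the conversation is driven by a handful of customer intentions. If the $r$ blocks were known, $SA$ could be replaced by $rA$. Usually they are hidden.

For a single step, hiding the blocks has only an additive cost. Lee et al. [4] asked whether $SA$ can be replaced by $(S+A)\,\mathrm{poly}(r)$ in contextual bandits, and proved that it can. Counting parameters suggests the same answer for Block MDPs. Yet, to our knowledge, without further assumptions nothing better than the lower bound $S+A$ and the upper bound $SA$ has been established. This raises the question: *how many episodes does it take to learn a Block MDP when nothing is known about the blocks except their number?*

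We answer it with three results.

1. **The additive rate is impossible.** With two steps and two blocks, every learner needs $\Omega(S+AS^{1/3})$ episodes (Proposition 1).
2. **A stronger lower bound for longer horizons.** With three blocks per layer and horizon $\log_2 S$, every learner needs $\Omega\big(\sqrt{SA(S+A)}/\log^4S\big)$ episodes (Theorem 2).
3. **A matching algorithm.** `Probe-then-Cover` finds an $\varepsilon$-optimal policy in any Block MDP of horizon $H$ using $\tilde O\big(\sqrt{SA(S+A)}\,\mathrm{poly}(r,H,1/\varepsilon)\big)$ episodes and polynomial time (Theorem 5).

The bounds match for all relative sizes of $S$ and $A$. When $S=A=n$, the answer is $n^{3/2}$. Complete proofs are in the appendices.

### 1.1 Related Work

**Context-lumpable bandits.** For $H=1$, Lee et al. [4] obtain the near-optimal sample complexity $\tilde O(r(S+A)/\varepsilon^2)$. Lu and Zhang [5] address the gap that they left in the regret. We use the algorithm of [4] for planning. Our lower bounds show that additive guarantees do not extend to several steps.

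**Block MDPs.** Given a class $\Phi$ of candidate decoders, the sample complexity is polynomial in $r,A,H,1/\varepsilon$ and $\log|\Phi|$, with or without reachability conditions [2, 3, 6, 7]. These bounds contain the product $A\log|\Phi|$. For arbitrary blocks $\log|\Phi|$ is at least of order $S$, so they do not improve on $SA$. A second line of work clusters the observations from transition data [8, 9, 10]. It relies on identifiability and regularity conditions, which we do not impose.

**Low-rank reinforcement learning.** Rates proportional to $S+A$ are known for low-rank value functions, given a generative model and anchor or incoherence conditions [11, 12]. Our learner must reach observations by running episodes, and some blocks may be very small.

**Techniques.** We plan by policy search with dynamic programming [13]. We build policy covers layer by layer as in [3, 6], and truncate at rarely visited states in the spirit of [7]. Our statistics are variants of the collision and flattening methods of distribution testing [14, 15]. The principle that a learner gains nothing until it sees a cycle comes from graph property testing [16]. Here it must be established for an adaptive learner that can chain actions across layers.

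## 2 Problem Setting

Write $[n]=\{1,\dots,n\}$. We identify measures on a finite set with vectors, and write $u(U)=\sum_{y\in U}u(y)$. Inequalities, maxima, positive parts, square roots and quotients of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including the inverse failure probability.

**Block MDP.** An episode visits disjoint layers $V_1,\dots,V_H$, each with $S$ observations. Each layer is partitioned into at most $r$ blocks, and each block $z$ has an emission distribution $q_z$ supported on $z$. The first observation has law $\sum_zp_0(z)q_z$. Playing $a\in[A]$ at an observation in $z\subseteq V_h$ gives a reward in $[0,1]$ with mean $R(z,a)$. If $h<H$, the next observation has law
$$P_{z,a}=\sum_{z'}p(z'\mid z,a)\,q_{z'},$$
where $z'$ ranges over the blocks of $V_{h+1}$. The joint law of the reward and the next observation depends on the past only through $(z,a)$.

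The learner knows $S,A,r,H$. *The partitions, emissions, transitions and rewards are all unknown, and data can be collected only by running episodes from the start.*

**Objective.** A policy maps observations to distributions over actions, and its value is its expected total reward. The law $d^\pi_h$ of the $h$-th observation under $\pi$ satisfies
$$d_h^\pi=\sum_z d^\pi_h(z)\,q_z. \tag{1}$$
Let $N^\star$ be the least number of episodes with which some learner, in every Block MDP with the given parameters, returns a $1/4$-optimal policy with probability at least $3/4$.

## 3 Impossibility of Additive Sample Complexity

### 3.1 Two Steps

We begin with the shortest horizon at which the learner can influence its observations.

**Proposition 1.** *There is an absolute constant $c>0$ such that $N^\star\ge c(S+AS^{1/3})$ whenever $S\ge512$ and $A,r,H\ge2$.*

In the hard instance, one unknown action leads to a hidden set of $m$ observations, where a second unknown action is rewarded. Finding the first action through repeated observations costs about $A\sqrt m$ episodes. Finding the second by chance costs about $AS/m$. These costs balance at $m=S^{2/3}$.

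### 3.2 Main Lower Bound Result

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that, for $S\ge512$, $A\ge2$, $r\ge3$ and $H\ge\log_2S$,*
$$N^\star\ge c\,\frac{\sqrt{SA(S+A)}}{\log^4S}.$$

**A measure-preserving lock.** Extra layers can be given zero reward, so take $H=\lfloor\log_2S\rfloor-3$. Give each $x\in V_h$ an independent label $\phi(x)\in\{0,1,\bot\}$ with law
$$w_h(0)=w_h(1)=2^{-h},\qquad w_h(\bot)=1-2^{1-h}.$$
The blocks are the label classes, with uniform emissions. Each layer has two distinct *keys* $a_h^0,a_h^1\in[A]$, drawn uniformly and independently across layers. The dynamics are as follows.

- The first observation is uniform. After an action that is not a key, the next observation is also uniform.
- After key $a_h^i$ at label $i$, the next label is uniform on $\{0,1\}$. After $a_h^i$ at any other label, the next label is $\bot$. Mass sent to an empty class is spread uniformly over the layer.
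- The reward is $1$ for playing $a_H^i$ at label $i$ in layer $H$, and $0$ otherwise.

If the classes labelled $0$ and $1$ are nonempty, matching keys to labels earns reward $1$. However, each key on its own maps the label distribution $w_h$ to $w_{h+1}$. Keys therefore show up only in correlations between transitions, which we track with a graph.

**The key graph.** Fix a deterministic strategy for $T$ episodes. In the *null experiment* $\mathbb P_0$, all observations are independent and uniform, all rewards are zero, and the keys are drawn independently of the transcript. Each transition is an edge from its *tail* in $V_h$ to its *head* in $V_{h+1}$. The *key graph* is the multigraph of the transitions at which a key of the current layer was played.

For a key edge $e$, let $n(e)$ be the number of vertices in the same layer and the same connected component as its head. Let $\mathcal G$ be the event that:

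1. the key graph is a forest, where directions are ignored and parallel edges form a cycle;
2. $\sum_en(e)\le S/1000$;
3. keys are played at most $S/1000$ times in layer $H$.

Theorem 2 rests on two lemmas.

**Lemma 3.** *If $\mathbb P_0(\mathcal G)\ge0.99$, then the strategy earns a reward in the random lock within $T$ episodes with probability at most $0.1$.*

**Lemma 4.** *Let $k=\lfloor\sqrt A/(1500H^3)\rfloor$. Every strategy satisfies $\mathbb P_0(\mathcal G)\ge0.99$ in either of the following cases:*

- *(a) $T\le5\cdot10^{-6}A\sqrt S/H$;*
- *(b) $T\le kS/6$ and $k\ge\log_2(1000HS)$.*

**Remark (Intuition for the rate).** Suppose that each action is tested at $N$ observations, $k$ times at each. A collision between samples from the same observation requires $Nk^2\gtrsim S$, and the total cost is $T=ANk$. The constraint $N\ge1$ gives $T\gtrsim A\sqrt S$. Each observation appears only about $T/S$ times, so $k\lesssim T/S$, which gives $T\gtrsim S\sqrt A$. The sum of these two terms is of order $\sqrt{SA(S+A)}$.

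## 4 Learning with Arbitrary Hidden Blocks

### 4.1 The `Probe-then-Cover` Algorithm

For each layer $h$, the algorithm builds a mixture of policies whose $h$-th observation has some law $\mu_h$. Call a block $z\subseteq V_h$ *heavy* if $\mu_h(z)\ge\eta$, and *light* otherwise. The parameters are
$$\alpha=\frac{\varepsilon}{2rH^2},\qquad \kappa=\frac{\alpha}{12r^2},\qquad K=\Big\lceil r\Big(3+\log_2\frac{4r}\alpha\Big)\Big\rceil,\qquad \eta=\frac{\alpha\kappa}{8K}.$$

There are two subroutines. `Plan` optimises a nonnegative reward nearly as well as any policy can before it first enters a light block (Lemma 11). `Envelope` returns a measure of small mass that nearly dominates every transition out of a heavy block (Lemma 6).

> **Algorithm 1: Probe then Cover**
>
> 1. Let $\mu_1$ be the initial distribution.
> 2. For $h=1,\dots,H-1$:
>    - Set $\Lambda\leftarrow$ `Envelope`$(\mu_h,\eta,\alpha/4)$ and $\hat\sigma\leftarrow0$.
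>    - For $j=1,\dots,K$:
>      - Set $U\leftarrow\{y\in V_{h+1}:\hat\sigma(y)\le\kappa\Lambda(y)\}$.
>      - Let $\pi_j$ be the output of `Plan` for the reward $\mathbf 1\{x_{h+1}\in U\}$.
>      - Estimate $d_{h+1}^{\pi_j}$ empirically to $\ell_1$ error $\eta$, and add the estimate to $\hat\sigma$.
>    - Let $\mu_{h+1}$ be the law induced by the uniform mixture of $\pi_1,\dots,\pi_K$.
> 3. Return the output of `Plan` for the true rewards.

### 4.2 Sample Complexity Analysis

**Theorem 5 (Upper bound).** *Let $\varepsilon,\delta\in(0,1)$. In every Block MDP, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It runs in polynomial time and uses*
$$\tilde O\Big(\sqrt{SA(S+A)}\;\mathrm{poly}(r,H,1/\varepsilon)\Big)$$
*episodes.*

Only `Envelope` needs more than $\tilde O((S+A)\,\mathrm{poly}(r,H,1/\varepsilon))$ episodes. Its guarantee is the core of the analysis.

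**Lemma 6 (Envelope).** *Let $h<H$, let $\mu$ be the law of the $h$-th observation under a given mixture of policies, and let $\eta,\tau\in(0,1)$. Using $\tilde O\big(\sqrt{SA(S+A)}\,\mathrm{poly}(r,1/\eta,1/\tau)\big)$ episodes, one can compute $\Lambda\ge0$ on $V_{h+1}$ such that, with high probability, $\|\Lambda\|_1\le2r$ and*
$$\|(P_{z,a}-\Lambda)_+\|_1\le\tau\qquad\text{for all }a\text{ and all }z\text{ with }\mu(z)\ge\eta.$$

**Remark (Why the mass matters).** It would be easier to dominate the averaged transitions $\sum_z\mu(z)P_{z,a}$ and then multiply by $1/\eta$. The resulting envelope has mass of order $r/\eta$, so the quality of the cover would deteriorate at every layer. The bound $2r$ does not depend on $\eta$, which lets all layers use the same threshold.

**Proof sketch of Lemma 6.** There are three steps.

**Step 1: Sampling repeatedly from one hidden block.** The learner cannot see blocks, but it can wait for an observation to recur. Given a distribution $\tilde\mu$ on the blocks of $V_h$, a *probe* of action $a$ of length $k$ draws a hidden block $z\sim\tilde\mu$ and returns $k$ independent samples from $P_{z,a}$.

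**Proposition 7 (Probes).** *After $\tilde O(S/\eta)$ episodes, with high probability there is a distribution $\tilde\mu$ with the following properties. First, $\tilde\mu(z)\ge\eta/2$ whenever $\mu(z)\ge\eta$. Second, any prescribed batch of $M$ independent probes of length $k$ can be simulated, with high probability, in $\tilde O(k(M+S/\eta))$ episodes.*

**Step 2: Finding the span of the transitions.** All $P_{z,a}$ lie in the span of at most $r$ emission distributions. Learning a direction of this span takes about $S$ samples, which we cannot afford for every action. We instead test whether an action contributes a new direction, and learn only from those that do.

**Proposition 8 (Subspace).** *Let $\eta_1,\zeta\in(0,1)$. There is $d=\tilde O(r^2)$ such that, using $\tilde O\big(\sqrt{SA(S+A)}\,\mathrm{poly}(r,1/\eta,1/\eta_1,1/\zeta)\big)$ episodes, one can with high probability compute a subspace $\mathcal U$ of dimension at most $d$ satisfying*
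$$\min_{u\in\mathcal U}\|P_{z,a}-u\|_1\le\frac{\zeta}{d+1}\qquad\text{for all }a\text{ and all }z\text{ with }\tilde\mu(z)\ge\eta_1.$$

**Step 3: Taking a maximum.** Given $\mathcal U$, a short probe estimates an entire transition distribution. We discard estimates that few other probes confirm, and take the entrywise maximum of a small selection of the rest.

## 5 Conclusion and Future Work

We have shown that the sample complexity of Block MDPs with arbitrary hidden blocks scales as $\sqrt{SA(S+A)}$. Hidden blocks thus save a factor of order $\sqrt{\min\{S,A\}}$ over unstructured learning, whereas in bandits they save a factor of order $\min\{S,A\}$.

Our bounds match in $S$ and $A$ only. We have not optimised the polynomial in $r,H,1/\varepsilon$, and we give no $\sqrt T$ regret guarantee. The exact rate for a fixed horizon $H\ge2$ also remains open between Proposition 1 and Theorem 5.

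## Appendix A: Impossibility of Additive Sample Complexity

### A.1 Two Reductions

**Lemma 9.** *If $A,r\ge2$, then $N^\star\ge S/8$.*

*Proof.* Let the first observation be uniform, and give each $x\in V_1$ an independent uniform label in $\{1,2\}$. The only reward is $1$ for playing the label in layer 1, so the optimal value is $1$. After $n\le S$ episodes, at most $n$ observations have been seen. The expected value of the output is therefore at most $1/2+n/(2S)$. A successful learner has expected value at least $9/16$, so $n\ge S/8$. ∎

The next instances have deterministic rewards in $\{0,1\}$, given only in the last layer. In a *silent run*, the transitions are the true ones but the strategy is shown zero rewards. A *hit* is a play that would have been rewarded. The true and silent runs agree until the first hit. Hence the probability of earning a reward equals the probability of a hit in the silent run.

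**Lemma 10.** *Suppose that a random instance of this kind has optimal value $1$ with probability at least $0.99$. If every deterministic strategy earns a reward within $T$ episodes with probability at most $1/2$, then $N^\star\ge T$.*

*Proof.* Otherwise, run a successful learner for at most $T-1$ episodes and then execute its output. This earns a reward with probability at least $0.99\cdot9/16>1/2$. Some fixing of the learner's random seed does at least as well, which is a contradiction. ∎

### A.2 Proof of Proposition 1

By Lemma 9, it suffices to prove $N^\star=\Omega(AS^{1/3})$ when $A\ge S^{1/3}$ and $H=2$. Put
$$m=\lceil S^{2/3}\rceil,\qquad n=\lfloor S^{1/3}/2\rfloor,\qquad T=\lfloor AS^{1/3}/32\rfloor.$$
Draw a uniform $m$-subset $B\subseteq V_2$ and independent uniform actions $a_1,a_2$. The first layer is a single block. Action $a_1$ leads to the uniform distribution on $B$, and every other action leads to the uniform distribution on $V_2$. The reward is $1$ exactly when $a_2$ is played in $B$. This is a Block MDP with $r=2$ and optimal value $1$.

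Call a silent run *bad* if it has a hit or plays $a_1$ more than $n$ times in layer 1. Generate the first $n$ outcomes of $a_1$ from a tape $Y_1,\dots,Y_n$. Making its later outcomes uniform on $V_2$ does not change the probability of being bad.

Now change the law of $(Y,B)$. Draw the $Y_i$ independently and uniformly from $V_2$, and let $B$ be a uniform $m$-set containing them. The old and new laws agree conditionally on the $Y_i$ being distinct. Their total variation distance is thus at most $n^2/(2m)\le1/8$.

Under the new law, the observations in layer 2 are independent and uniform, and the transcript is independent of $(a_1,a_2)$. A run can be bad in three ways.

- Action $a_1$ is played more than $n$ times. This has probability at most $T/(An)\le4/32$.
- Action $a_2$ is played at an observation that follows $a_1$ in some episode. The expected number of ordered pairs of episodes with the same second observation is at most $T+T^2/S$. So this has probability at most $(T+T^2/S)/A^2\le2/32$.
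- A hit occurs at any other observation. Given the transcript and $(a_1,a_2)$, by symmetry such an observation lies in $B$ with probability at most $m/S$. So this has probability at most $Tm/(AS)\le2/32$.

The probability of a hit under the original law is at most $1/8+8/32<1/2$, and Lemma 10 applies. ∎

### A.3 Proof of Lemma 3

Fix keys and a transcript in $\mathcal G$. For a key edge $e$ leaving layer $h$, let $p_e(j\mid i)$ be the label transition of its key, and put $F_e(i,j)=p_e(j\mid i)/w_{h+1}(j)$. Since $p_e$ maps $w_h$ to $w_{h+1}$,
$$\sum_jw_{h+1}(j)F_e(i,j)=1,\qquad \sum_iw_h(i)F_e(i,j)=1. \tag{2}$$
Let $h(x)$ denote the layer of $x$, and let $x_e,y_e$ be the tail and head of $e$. Define
$$\nu(\phi)=\prod_xw_{h(x)}(\phi(x))\prod_eF_e\big(\phi(x_e),\phi(y_e)\big).$$
The key graph is a forest, so (2) lets us sum out its leaves one at a time, ending at any chosen vertex. Hence $\nu$ is a probability distribution, each label $\phi(x)$ has marginal $w_{h(x)}$, and different components are independent.

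Let $C(y)$ be the size of the label class of $y$, and set
$$D(y)=\frac{C(y)}{S\,w_{h(y)}(\phi(y))}.$$
For $y\in V_h$ with $h\ge2$,
$$\mathbb E_\nu D(y)=\frac1S\sum_{y'\in V_h}\ \sum_{j\in\{0,1,\bot\}}\frac{\nu(\phi(y)=\phi(y')=j)}{w_h(j)}.$$
The inner sum equals $1$ if $y'$ is in another component than $y$, and it is always at most $3$. Using $\log u\le u-1$ and condition 2 of $\mathcal G$,
$$\mathbb E_\nu\sum_e\log D(y_e)\le\frac2S\sum_en(e)\le0.002. \tag{3}$$

Let $\mathbb P$ be the joint law of keys, transcript and labels in the silent run of the lock. Let $\mathbb Q$ draw the keys and transcript from $\mathbb P_0(\cdot\mid\mathcal G)$, and then the labels from $\nu$. In the lock, a key transition $e$ has probability at least
$$\frac{p_e(\phi(y_e)\mid\phi(x_e))}{C(y_e)}=\frac1S\cdot\frac{F_e(\phi(x_e),\phi(y_e))}{D(y_e)}.$$
Every other observation has probability $1/S$. Therefore, on the support of $\mathbb Q$,
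$$\frac{\mathbb Q}{\mathbb P}\le\frac{\prod_eD(y_e)}{\mathbb P_0(\mathcal G)}.$$
By (3), $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\log(1/0.99)+0.002<0.0121$. Pinsker's inequality bounds the total variation distance by $0.08$.

Under $\mathbb Q$, given the keys and transcript, each key played in layer $H$ matches its label with probability $2^{-H}\le16/S$. Condition 3 gives $\mathbb Q(\text{hit})\le0.016$. Hence $\mathbb P(\text{hit})\le0.1$. ∎

### A.4 Proof of Lemma 4

All probabilities in this proof are under $\mathbb P_0$. Given the keys and the history up to an action, the head of the resulting edge is uniform on its layer.

**Case (a).** The expected number of key plays is $2TH/A\le10^{-5}\sqrt S$. With probability at least $0.999$, there are at most $n_0=\sqrt S/100$ of them. In that case conditions 2 and 3 hold, since $\sum_en(e)\le n_0^2$. The $i$-th key edge closes a cycle with probability at most $i/S$. So the first $\lfloor n_0\rfloor$ key edges contain a cycle with probability at most $n_0^2/S=10^{-4}$. This proves (a).

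**Case (b).** Put
$$\rho=\frac{2k^2}A\le10^{-6}H^{-6},\qquad M=\frac S{1000H^3}.$$
Let $\mathcal V$ be the event that no observation is visited more than $k$ times. Since $k\ge6T/S$, the Chernoff bound gives $\mathbb P_0(\mathcal V^c)\le HS2^{-k}\le0.001$. By Markov's inequality, condition 3 fails with probability at most $2000T/(AS)\le0.001$. We control the other two conditions with a weighted count of trails.

*Weights.* A *trail* is a walk in the key graph with distinct edges, each of which may be traversed in either direction. A trail and its reverse are counted separately. A single vertex is a *trivial* trail. The *depth* $b(\gamma)$ of a trail is the largest layer it visits. If $\gamma$ runs from $u$ to $v$, its weight is
$$\omega(\gamma)=k^{2b(\gamma)-h(u)-h(v)}\ge1.$$
If two trails meet at an endpoint in layer $j$, both have depth at least $j$. Their concatenation therefore satisfies
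$$\omega(\gamma\gamma')\le\omega(\gamma)\,\omega(\gamma'). \tag{4}$$

*Safe steps.* Number all transitions chronologically. Let $\Omega_b(i)$ be the total weight of the nontrivial trails of depth at most $b$ that exist after step $i$. If step $i$ is a key edge $e$ into a layer at most $b$, put
$$c_b(i)=\sum_\gamma\omega(\gamma e).$$
The sum is over earlier trails $\gamma$ of depth at most $b$ that end at the tail of $e$, including the trivial one. Otherwise put $c_b(i)=0$. The number $c_b(i)$ does not depend on the head of $e$, and $\Omega_b(i)\ge\Omega_b(i-1)+c_b(i)$.

Call step $i$ *$b$-safe* if $\Omega_b(i-1)+c_b(i)\le M$. The $b$-safe steps form an initial segment, and
$$\sum_{i\ b\text{-safe}}c_b(i)\le M. \tag{5}$$
An $H$-safe step is $b$-safe for every $b$. Whether a step is $b$-safe depends only on the transcript and the keys of layers $1,\dots,b-1$.

A key edge closes a cycle only if its head is already connected to its tail. At step $i$ there are at most $c_H(i)$ such heads. By (5),
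$$\mathbb P_0(\text{some $H$-safe step closes a cycle})\le M/S\le0.001. \tag{6}$$

*Joins.* A nontrivial trail is a *join* if it continues on the head side of its newest edge. Up to reversal, a join created at step $i$ has the form $\gamma e\gamma'$, where $\gamma'$ is an earlier nontrivial trail starting at the head of $e$. This head is uniform. By (4), the conditional expected weight of new joins of depth at most $b$ is therefore at most $2c_b(i)\Omega_b(i-1)/S$.

Let $Z_b$ be the total weight of the joins of depth exactly $b$ created at $b$-safe steps. By (5),
$$\mathbb EZ_b\le2M^2/S. \tag{7}$$

*Seeds.* If a nontrivial trail is not a join, its newest edge is at one end and points outwards. Remove this edge and repeat. This shows that every trail arises from a trivial trail or a join by attaching a directed path, possibly empty, at each end.

Call the trivial trails and the joins counted in $Z_1,\dots,Z_H$ *seeds*. Let $X$ be the total weight of the nontrivial trails in the final graph that arise from seeds by such attachments.

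Suppose $X\le M$. If $i$ were the first step that is not $H$-safe, every trail counted in $\Omega_H(i-1)+c_H(i)$ would arise from a seed. This sum would then be at most $M$, a contradiction. So every step is $H$-safe, and the total weight of all nontrivial trails is at most $M$.

*Bounding $X$.* Condition on a transcript in $\mathcal V$ and on the keys of layers $1,\dots,b-1$. This determines the seeds of depth $b$. Fix such a seed $\gamma$ and the lengths $\ell_1,\ell_2\in\{0,\dots,H-1\}$ of the attached paths. These determine the resulting depth $b+j$ and the resulting weight
$$\omega(\gamma)\,k^{2j-\ell_1-\ell_2}.$$
Among all transitions, key or not, there are at most $k^{\ell_1+\ell_2}$ choices for the two paths. Each choice contains an edge leaving each of the layers $b,\dots,b+j-1$. The keys of these layers are still independent and uniform, so all these edges are key edges with probability at most $(2/A)^j$.

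The expected contribution is thus at most $\omega(\gamma)\rho^j$. For each of the $HS$ trivial seeds, a nontrivial result has $j\ge1$. Summing and using (7),
$$\mathbb E[X\mathbf 1_{\mathcal V}]\le H^2\Big(HS\rho+\sum_b\mathbb EZ_b\Big)\le H^3\Big(S\rho+\frac{2M^2}S\Big)\le0.003M.$$
Hence $\mathbb P_0(X>M,\mathcal V)\le0.003$.

*Conclusion.* Combining these bounds with (6), with probability at least $0.994$ the key graph is a forest, condition 3 holds, and there are at most $M$ nontrivial trails. In a forest, each edge $e$ and each vertex $y$ in its component determine a trail that starts at $y$ and has last edge $e$. Distinct pairs give distinct trails. Hence $\sum_en(e)\le M\le S/1000$. ∎

### A.5 Proof of Theorem 2

Since $S2^{-H}\ge8$, some class labelled $0$ or $1$ is empty with probability at most $2\sum_{j\ge0}e^{-8\cdot2^j}<0.01$. Otherwise the optimal value is $1$. So Lemmas 3, 4 and 10 apply.

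Case (a) of Lemma 4 gives $N^\star=\Omega(A\sqrt S/H)$, with Lemma 9 absorbing the rounding. If $k\ge\log_2(1000HS)$, case (b) gives $N^\star=\Omega(S\sqrt A/H^3)$. Otherwise $\sqrt A=O(H^4)$, and Lemma 9 gives $N^\star=\Omega(S\sqrt A/H^4)$. Finally, $S\sqrt A+A\sqrt S\ge\sqrt{SA(S+A)}$. ∎

## Appendix B: Learning with Arbitrary Hidden Blocks

The algorithm performs polynomially many estimation steps, each on fresh episodes. We give each step failure probability $\delta$ divided by a bound on their number, and stop if a step exceeds its stated budget. This costs only logarithmic factors. The arguments below take place on the event that every step succeeds.

Besides scalar concentration inequalities, we use three known facts.

**Fact A (Lumpable bandits [4, Section 3]).** Consider a contextual bandit with $A$ actions, rewards in $[0,1]$, and i.i.d. contexts from an unknown distribution on $S$ points. If its mean reward matrix has at most $r$ distinct rows, then with high probability an $\epsilon$-optimal policy can be found with $\tilde O(r(S+A)/\epsilon^2)$ samples. The algorithm runs in polynomial time.

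**Fact B (Matrix Bernstein [17]).** Let $X$ be a random symmetric $S\times S$ matrix with $\|X\|\le S$ and $\mathbb EX^2\preceq SI$. For $\epsilon\le1$, the average of $O(S\log(2S/\delta)/\epsilon^2)$ independent copies is within $\epsilon$ of $\mathbb EX$ with probability at least $1-\delta$.

**Fact C (Auerbach's lemma with Hahn–Banach).** Every subspace of $\mathbb R^S$ has a basis $(u_j)$ with $\|u_j\|_1=1$ for which there are $f_j\in[-1,1]^S$ satisfying $\langle f_i,u_j\rangle=\mathbf 1\{i=j\}$.

### B.1 Proof of Proposition 7

Run $\tilde O(S/\eta)$ episodes, and let $F\subseteq V_h$ be the set of observations with empirical frequency at least $\eta/(4S)$. By Chernoff bounds,
$$\{x:\mu(x)\ge\eta/(2S)\}\subseteq F\subseteq\{x:\mu(x)\ge\eta/(8S)\}.$$
Thus $\mu(F)\ge1-\eta/2$. Define $\tilde\mu(z)=\mu(z\cap F)/\mu(F)$, which is at least $\mu(z)-\eta/2$.

To simulate a batch, first use $\tilde O(M)$ episodes to draw $M$ independent observations from $\mu(\cdot\mid F)$, one for each probe. Then run further episodes. Whenever an observation with an unfinished probe occurs, play the action of the first such probe and record the next observation. The schedule depends only on the observations in layer $h$, so the recorded samples have the required joint law.

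With high probability, each $x\in F$ is assigned $\tilde O(M\mu(x)+1)$ probes. Since $\mu(x)\ge\eta/(8S)$, it needs $\mu(x)\cdot\tilde O(k(M+S/\eta))$ visits. By another Chernoff bound, $\tilde O(k(M+S/\eta))$ episodes supply these visits for all $x\in F$. ∎

### B.2 Proof of Proposition 8

For a sufficiently large absolute constant $c_0$, set
$$J=\Big\lceil c_0r\log\frac{2rS}{\eta_1\zeta}\Big\rceil,\quad d=rJ,\quad \xi=\frac{\eta_1\zeta^2}{32J(d+1)^2},\quad \xi_0=\frac{\xi}{400rJ},\quad C=100r,$$
$$k=\max\Big\{2,\Big\lceil\sqrt{\min\{S,A\}}\Big\rceil\Big\},\qquad N=\Big\lceil\frac{40}{\eta_1}+\frac{10^6CS}{\xi^2k^2}\Big\rceil.$$
The procedure keeps a list $\mathcal B$ of actions, initially empty, and works in rounds. We will show that $|\mathcal B|<J$ throughout. Each round has three parts.

**Rescaling.** Let $m_a=\sum_z\tilde\mu(z)P_{z,a}$. For each $b\in\mathcal B$, use $\tilde O(S)$ probes of length one to get an empirical distribution $\hat m_b$. By Chernoff bounds, $m_b\le2\hat m_b+1/S$. Put $\lambda=1/S+\sum_{b\in\mathcal B}(2\hat m_b+1/S)$, so that
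$$\lambda\ge\frac1S+\sum_{b\in\mathcal B}m_b,\qquad\|\lambda\|_1\le4J. \tag{8}$$
Let $e_y$ be the standard basis vector of $y$ divided by $\sqrt{\lambda(y)}$. Define
$$v_{z,a}=\mathbb E_{y\sim P_{z,a}}e_y=\frac{P_{z,a}}{\sqrt\lambda},\qquad G_a=\sum_z\tilde\mu(z)\,v_{z,a}v_{z,a}^\top.$$
Each $G_a$ is positive semidefinite with rank at most $r$.

**Learning the listed actions.** A probe $(y,y')$ of $b\in\mathcal B$ gives the matrix $X=(e_ye_{y'}^\top+e_{y'}e_y^\top)/2$. It has mean $G_b$ and norm at most $S$. By (8),
$$\mathbb EX^2\preceq\mathbb E\big[\|e_{y'}\|^2e_ye_y^\top\big]\preceq S\,\mathrm{diag}(m_b/\lambda)\preceq SI.$$
By Fact B, $\tilde O(S/\xi_0^2)$ such probes give an estimate with $\|\hat G_b-G_b\|\le\xi_0$.

Let $E$ be the span of the top $r$ eigenvectors of all the $\hat G_b$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. By Weyl's inequality, the remaining eigenvalues of $\hat G_b$ are at most $\xi_0$. Thus $\Pi G_b\Pi\preceq2\xi_0I$, and
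$$\mathrm{tr}(\Pi G_b\Pi)\le2r\xi_0\qquad(b\in\mathcal B). \tag{9}$$

**Testing every action.** A *trial* of action $a$ takes $N$ probes of length $k$. Let $\hat s$ and $\hat t$ be the averages of $\langle e_y,e_{y'}\rangle$ and $\langle e_y,\Pi e_{y'}\rangle$, respectively, over all pairs of samples at distinct positions of the same probe. The trial raises an *alarm* if $\hat s>2C$ or $\hat t>2\xi$.

Run $\tilde O(1)$ trials for each action, and *flag* it if most of them raise an alarm. If some action is flagged, append one such action to $\mathcal B$ and start a new round. Otherwise return $\mathcal U=\mathrm{diag}(\sqrt\lambda)E$, which has dimension at most $d$.

We now analyse the procedure.

*Accuracy of a trial.* Condition on the hidden blocks $z_1,\dots,z_N$ of the probes, and write $v_i=v_{z_i,a}$. The conditional means of $\hat s$ and $\hat t$ are
$$s=\frac1N\sum_i\|v_i\|^2,\qquad t=\frac1N\sum_i\|\Pi v_i\|^2.$$
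For probe $i$, the matrix $\Delta_i=\mathbb E\,e_ye_y^\top=\mathrm{diag}(P_{z_i,a}/\lambda)$ satisfies $\|\Delta_i\|_F\le\sqrt S\|v_i\|$. By the variance formula for U-statistics of order two, the average of $\langle e_y,\Pi e_{y'}\rangle$ within this probe has variance at most
$$\frac4k(\Pi v_i)^\top\Delta_i(\Pi v_i)+\frac4{k^2}\mathrm{tr}(\Pi\Delta_i\Pi\Delta_i)\le\frac{4\sqrt S}k\|v_i\|\,\|\Pi v_i\|^2+\frac{4S}{k^2}\|v_i\|^2.$$
The same bound holds with $I$ in place of $\Pi$. Put $\theta=\sqrt{S/(Nk^2)}\le\xi/(1000\sqrt C)$. Since $\|v_i\|\le\sqrt{Ns}$,
$$\mathrm{Var}\,\hat s\le4\big(\theta s^{3/2}+\theta^2s\big),\qquad \mathrm{Var}\,\hat t\le4\big(\theta\sqrt s\,t+\theta^2s\big).$$

By Chebyshev's inequality, $|\hat s-s|\le\max\{s,C\}/3$ except with probability $0.01$. If $s\le4C$, then also $|\hat t-t|\le\max\{t,\xi\}/3$ except with probability $0.08$. Hence each of the following holds with conditional probability at least $0.9$.

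- If $s\le C$ and $t\le\xi$, there is no alarm.
- If $t\ge4\xi$, there is an alarm. It comes from $\hat s$ when $s>4C$, and from $\hat t$ otherwise.

*Correctness of the output.* Suppose $\tilde\mu(z)\ge\eta_1$ and $\|\Pi v_{z,a}\|^2\ge8\xi/\eta_1$. With probability at least $1-e^{-5}$, at least $\eta_1N/2$ probes of a trial come from $z$, and then $t\ge4\xi$. So each trial raises an alarm with probability at least $0.89$, and $a$ is flagged with high probability.

When nothing is flagged, Cauchy–Schwarz and (8) therefore give, for all $a$ and all $z$ with $\tilde\mu(z)\ge\eta_1$,
$$\min_{u\in\mathcal U}\|P_{z,a}-u\|_1\le\sqrt{\|\lambda\|_1}\,\|\Pi v_{z,a}\|\le\sqrt{32J\xi/\eta_1}=\frac\zeta{d+1}.$$

*Number of rounds.* Write $p_{z,a}$ for the vector $p(\cdot\mid z,a)$. Define block-diagonal matrices of dimension at most $2r$ by
$$\Gamma_a=\Big(\sum_z\tilde\mu(z)\,p_{z,a}p_{z,a}^\top\Big)\oplus\mathrm{diag}\Big(\sum_z\tilde\mu(z)\,p_{z,a}\Big),\qquad \Sigma=\iota I+\sum_{b\in\mathcal B}\Gamma_b,$$
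where $\iota=\xi/(200rS)$. We claim that an action with $\Gamma_a\preceq\Sigma$ is not flagged.

The second diagonal block and (8) give $m_a\le\iota+\sum_bm_b\le\lambda$. Since $\tilde\mu(z)P_{z,a}\le m_a$,
$$\mathbb Es=\sum_z\sum_yP_{z,a}(y)\,\frac{\tilde\mu(z)P_{z,a}(y)}{\lambda(y)}\le r.$$
The first diagonal block and (9) give
$$\mathbb Et=\mathrm{tr}(\Pi G_a\Pi)\le\iota\sum_{z'}\Big\|\frac{q_{z'}}{\sqrt\lambda}\Big\|^2+\sum_{b\in\mathcal B}\mathrm{tr}(\Pi G_b\Pi)\le\iota rS+2rJ\xi_0=\frac\xi{100}.$$
By Markov's inequality, $s\le C$ and $t\le\xi$ with probability at least $0.98$. A trial thus raises an alarm with probability at most $0.12$, so the claim holds with high probability.

Every appended action therefore has $\Gamma_a\not\preceq\Sigma$, and appending it at least doubles $\det\Sigma$. Since $\|\Gamma_a\|\le1$, after $j$ additions we have
$$2^j\le(1+j/\iota)^{2r}.$$
The quantity $1/\iota$ is polynomial in $J,r,S,1/\eta_1,1/\zeta$. For large enough $c_0$, the inequality fails at $j=J$. So there are at most $J$ rounds.

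*Cost.* By Proposition 7, a round uses
$$\tilde O\Big(\frac{JS}{\xi_0^2}+\frac{JS}{\eta}+kAN+\frac{kS}\eta\Big)$$
episodes. Up to the stated polynomial factors, this is $kA+AS/k+kS=O(A\sqrt S+S\sqrt A)$. ∎

### B.3 Proof of Lemma 6

Apply Propositions 7 and 8 with $\eta_1=\eta/(16r)$ and $\zeta=\tau/24$.

**Estimating transitions.** Find a matrix $L$ that fixes every vector of $\mathcal U$, and whose columns lie in $\mathcal U$ and have $\ell_1$ norm at most $d$. This is a linear program. It is feasible because $\sum_ju_jf_j^\top$ from Fact C is a solution. Since $I-L$ vanishes on $\mathcal U$ and has $\ell_1$ operator norm at most $d+1$,
$$\|P_{z,a}-LP_{z,a}\|_1\le\zeta\qquad\text{if }\tilde\mu(z)\ge\eta_1.$$

For each action, take $N'=\tilde O(1/\eta)$ probes of length $\tilde O(d^4/\zeta^2)$. A probe with empirical distribution $\hat P$ gives the estimate $u=L\hat P$. If its hidden block is $z$, then
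$$u-LP_{z,a}=\sum_j\big\langle L^\top f_j,\hat P-P_{z,a}\big\rangle\,u_j.$$
The entries of $L^\top f_j$ lie in $[-d,d]$. By Hoeffding's inequality, each coefficient is at most $\zeta/d$ in absolute value. Thus $\|u-P_{z,a}\|_1\le2\zeta$ whenever $\tilde\mu(z)\ge\eta_1$. These probes cost $\tilde O((S+A)\,\mathrm{poly}(r,1/\eta,1/\tau))$ episodes.

**Discarding unreliable estimates.** Blocks with $\tilde\mu(z)<\eta_1$ have total mass at most $\eta/16$. By Chernoff bounds, for every action they supply fewer than $\eta N'/4$ probes. Each block with $\mu(z)\ge\eta$ supplies at least $\eta N'/4$ probes.

Keep an estimate if at least $\eta N'/4$ estimates for the same action, itself included, lie within $\ell_1$ distance $4\zeta$ of it. Then:

- every $P_{z,a}$ with $\mu(z)\ge\eta$ is within $2\zeta$ of a kept estimate;
- every kept estimate is within $6\zeta$ of some $P_{z,a}$.

**Building the envelope.** Start from $\Lambda=0$. While a kept estimate $u$ has $\|(u-\Lambda)_+\|_1>\tau/2$, replace $\Lambda$ by $\max\{\Lambda,u\}$.

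Every $P_{z,a}$ is dominated by $\sum_{z'}q_{z'}$, which has mass at most $r$. After $j$ replacements, therefore,
$$\frac{j\tau}2\le\|\Lambda\|_1\le r+6\zeta j=r+\frac{j\tau}4.$$
So $j\le4r/\tau$ and $\|\Lambda\|_1\le2r$. On termination, $\|(P_{z,a}-\Lambda)_+\|_1\le\tau/2+2\zeta\le\tau$ whenever $\mu(z)\ge\eta$. ∎

### B.4 Planning

Suppose that $\mu_1,\dots,\mu_h$ have been built. Consider rewards in $[0,1]$ at steps $1,\dots,h$ whose means $g(z,a)$ depend only on the block and the action. This includes the true rewards. It also includes the reward $\mathbf 1\{x_{h+1}\in U\}$ at step $h$, whose mean is $P_{z,a}(U)$.

The *truncated value* of a policy is the expected reward it collects before its first visit to a light block in layers $1,\dots,h$.

**Lemma 11 (`Plan`).** *With high probability, $\tilde O((S+A)\,\mathrm{poly}(r,H,1/\eta,1/\alpha))$ episodes suffice to find a policy whose value is at least the largest truncated value minus $\alpha/4$.*

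*Proof.* Put $\beta=\alpha/(4H)$, and construct $\hat\pi$ in layers $i=h,\dots,1$. Let $Q_i(z,a)$ be the expected remaining reward from playing $a$ in $z$ and following $\hat\pi$ afterwards. It is the same for all observations in $z$.

Drawing a context from $\mu_i$, playing an action and observing the remaining reward is thus a lumpable bandit. Apply Fact A, with rewards divided by $H$, to obtain a rule for layer $i$ that is $\beta\eta$-optimal for $Q_i$. The gap at every observation is nonnegative. By (1), every heavy block $z$ therefore satisfies
$$\mathbb E_{x\sim q_z}Q_i(z,\hat\pi(x))\ge\max_aQ_i(z,a)-\beta. \tag{10}$$

Let $W_i(z)$ be the largest truncated value starting from $z$. Then $W_{h+1}=0$, and $W_i(z)=0$ for light $z$. For heavy $z$,
$$W_i(z)=\max_a\Big[g(z,a)+\sum_{z'}p(z'\mid z,a)W_{i+1}(z')\Big].$$
Backward induction, using (10) at heavy blocks and nonnegativity at light ones, gives
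$$\mathbb E_{x\sim q_z}Q_i(z,\hat\pi(x))\ge W_i(z)-(h-i+1)\beta$$
for every block $z$. Taking $i=1$ and averaging over $p_0$ proves the lemma. ∎

### B.5 Proof of Theorem 5

Call a block $z$ *significant* if some policy, with probability at least $\alpha$, reaches $z$ after visiting only heavy blocks. We show that every significant block is heavy. In layer 1 this follows from $\alpha\ge\eta$.

Consider the construction of $\mu_{h+1}$. Let $\sigma$ be the sum of $d_{h+1}^{\pi_j}$ over the policies found so far, so that $\|\hat\sigma-\sigma\|_1\le K\eta$. Suppose that a significant block $z\subseteq V_{h+1}$ ends up light. Then $\sigma(z)<K\eta$ in all $K$ iterations. Fix one iteration, with set $U$ and new policy $\pi$.

**The set $U$ contains much of $z$.** Since $z$ is significant, there are a heavy block $z_0\subseteq V_h$ and an action $a$ with $p(z\mid z_0,a)\ge\alpha$. Outside $U$ we have $\Lambda<\hat\sigma/\kappa$. By Lemma 6,
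$$\alpha\,q_z(U^c)\le P_{z_0,a}(z\setminus U)\le\Lambda(z\setminus U)+\frac\alpha4\le\frac{2K\eta}\kappa+\frac\alpha4=\frac\alpha2.$$
So $q_z(U)\ge1/2$. The largest truncated value for reaching $U$ is therefore at least $\alpha/2$, and Lemma 11 gives $d^\pi_{h+1}(U)\ge\alpha/4$.

**The new policy doubles the coverage of a block.** By the definition of $U$,
$$\sigma(U)\le\kappa\|\Lambda\|_1+K\eta\le3r\kappa=\frac\alpha{4r}.$$
By (1), some block $z'$ satisfies
$$d_{h+1}^\pi(z')\,q_{z'}(U)\ge\frac\alpha{4r}\ge\sigma(U)\ge\sigma(z')\,q_{z'}(U).$$
Hence $1\ge d_{h+1}^\pi(z')\ge\max\{\sigma(z'),\alpha/(4r)\}$. Adding $\pi$ at least doubles $\sigma(z')$ and makes it at least $\alpha/(4r)$. This requires $\sigma(z')\le1$, so it can happen at most $2+\log_2(4r/\alpha)$ times for each block. That allows fewer than $K$ iterations in total, a contradiction. So every significant block is heavy.

**Near-optimality.** There are at most $rH$ light blocks, and none is significant. Under an optimal policy, each is the first light block visited with probability less than $\alpha$. Truncation therefore lowers the value of that policy by at most $rH^2\alpha=\varepsilon/2$. By Lemma 11, the output loses at most $\varepsilon/2+\alpha/4\le\varepsilon$.

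**Cost.** The algorithm makes $H-1$ calls to `Envelope` and at most $HK$ calls to `Plan`. It also estimates at most $HK$ distributions, each with $\tilde O(S/\eta^2)$ episodes. The quantities $K$, $1/\alpha$ and $1/\eta$ are polynomial in $r,H,1/\varepsilon$, which gives the stated number of episodes. The computations are averages, eigendecompositions, linear programs and calls to the algorithm of Fact A, all of polynomial size. ∎
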